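# OBJECTIVE DIVERSITY ALONE GIVES FREE EXPLORATION IN MULTI-OBJECTIVE LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Serving several objectives greedily in turn is known to explore for free when every objective has an arm that nearly coincides with its parameter. We remove this condition on the arms. Suppose that $M$ arbitrary objectives in $\mathbb R^d$ receive independent small perturbations, once, before play begins. We prove that on every arm set, after an initial sampling phase, round-robin greedy learns all but $\widetilde{\mathcal O}(d)$ of the objectives, however large $M$ is. The number of exceptions is tight up to logarithmic factors. We also determine how much additional objectives help. A variant that is optimistic for only $\widetilde{\mathcal O}(d)$ objectives has regret $\widetilde{\mathcal O}(d\sqrt{T\min\{1,d/M\}})$ over all objectives, up to terms polylogarithmic in $T$. We prove a matching lower bound for every policy. The reward noise may be arbitrarily correlated across objectives.

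## 1 INTRODUCTION

In a multi-objective linear bandit, each pull returns a noisy reward for each of $M$ objectives. An arm pulled for one objective therefore carries information about the others. Anonymous (n.d.) asked whether this makes several diverse objectives easier to learn than one. They showed that `MORR-Greedy`, which serves the objectives greedily in turn after an initial phase, has regret $\widetilde{\mathcal O}(\sqrt{dT}/\lambda_0)$. Here $\lambda_0\le 1/d$ measures how well the unit parameter vectors span $\mathbb R^d$.

Their theorem also needs a condition on the arms, called $\gamma$-regularity. It forces an arm to lie within distance $\lambda_0/3\le 1/(3d)$ of every objective parameter. The later analysis of Ann & Oh (2026) uses the same condition. Under it, the optimal arms are near-copies of the parameters and automatically form a well-conditioned design. On a general arm set, the optimal arms may be badly conditioned or may not span at all. This leaves the following question open.

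*Does objective diversity by itself make learning easier on an arbitrary arm set, and by how much?*

We answer it in a smoothed model, in which each objective parameter is an arbitrary vector plus an independent perturbation. The answer changes at $M\approx d$. Below this point, greedy can fail on every objective, and the optimal regret is the single-objective rate $d\sqrt T$. Above it, the number of objectives on which greedy can fail stays at $\widetilde\Theta(d)$, and the optimal regret falls to $d^{3/2}\sqrt{T/M}$.

### 1.1 Contributions

- **Free exploration on every arm set.** `MORR-Greedy` learns all but $\widetilde{\mathcal O}(d)$ objectives, with no condition on the number, shape or gaps of the arms (Theorem 1). The result covers every policy that avoids provably inferior arms, including pessimistic ones. A version holds for any oblivious sequence of arm sets.
- **The optimal dependence on the number of objectives.** We propose `MORR-Switch`, which leaves greedy play for only $\widetilde{\mathcal O}(d)$ objectives and is fair to all of them. Its regret is $\widetilde{\mathcal O}(d\sqrt{T\min\{1,d/M\}})$ (Theorem 2 and Corollary 1). No policy improves this rate (Theorem 3).
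- **The limits of free exploration.** Greedy can fail on $\min\{M,d-2\}$ diverse objectives (Theorem 4). If the arms may depend on the realized parameters, it can fail on all $M$. So no deterministic condition on the objectives alone can replace smoothing (Theorem 5).

### 1.2 Related Work

Table 1: Comparison with related work. Noise is of constant size, and the cost of initial sampling is omitted.

| Paper | Condition on arms | Exploration | Regret |
|---|---|---|---|
| Rusmevichientong & Tsitsiklis (2010) | None | Explicit | $\widetilde\Theta(d\sqrt T)$, one objective |
| Kannan et al. (2018) | Perturbed every round | Free | $\widetilde{\mathcal O}(\sqrt T)$, one objective |
| Anonymous (n.d.) | An arm near each parameter | Free | $\widetilde{\mathcal O}(\sqrt{dT}/\lambda_0)$, with $\lambda_0\le1/d$ |
| Ann & Oh (2026) | An arm near each parameter | Free | $\widetilde{\mathcal O}(\sqrt T)$, effective Pareto regret |
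| Theorems 1, 4 | None | Free | $\widetilde{\mathcal O}(d\sqrt{T\min\{1,d/M\}})$, on all but $\widetilde\Theta(d)$ objectives |
| Theorems 2, 3 | None | Explicit for $\widetilde{\mathcal O}(d)$ objectives | $\widetilde\Theta(d\sqrt{T\min\{1,d/M\}})$, on all objectives |

With one objective and fixed arms, greedy play fails under broad conditions (Banihashem et al., 2023; Slivkins et al., 2025). Positive results for linear models usually rely on fresh randomness in the contexts (Kannan et al., 2018; Bastani et al., 2021). Our model moves the perturbation of Kannan et al. from the contexts to the objectives. It is drawn only once, so the learner's estimates depend on it, and there is no new randomness to condition on in each round.

Heterogeneous preferences have been studied as a source of exploration in other models. Schmit & Riquelme (2018) draw a new preference in each round and assume that it can make any of finitely many items attractive. Xu et al. (2024) study $\epsilon$-greedy multitask reinforcement learning under a condition ensuring that the tasks' policies provide coverage. We derive the coverage that is needed from a fixed, finite set of objectives.

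Several of our tools have earlier sources. The shift property in Definition 2 is the one used to analyze follow-the-perturbed-leader (Kalai & Vempala, 2005). Gaussian perturbations of the support function are central to the analysis of Thompson sampling by Abeille & Lazaric (2017). The confidence bound and determinant doubling come from Abbasi-Yadkori et al. (2011). Our switching rule is in the spirit of Greedy-First (Bastani et al., 2021). Theorem 3 adapts the argument of Rusmevichientong & Tsitsiklis (2010), and Theorem 4 parallels the ensemble-size lower bound of Janz et al. (2026).

## 2 PROBLEM SETTINGS

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A=\sqrt{x^\top Ax}$. The standard basis is $e_1,\dots,e_d$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We fix a horizon $T\ge d$, a noise level $\sigma>0$ and a failure probability $\delta\in(0,1)$, and set
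$$L=\lceil\log_2(8MT/\delta)\rceil,\qquad \beta=3\sigma\sqrt{dL}.$$
The notation $\widetilde{\mathcal O}$ hides powers of $L$.

### 2.2 Multi-Objective Linear Bandits

There are unknown parameters $\theta_1,\dots,\theta_M\in\mathbb R^d$. In round $t$, the learner chooses $x(t)$ from an arm set $\mathcal X_t$ and observes
$$y_m(t)=\langle x(t),\theta_m\rangle+\eta_m(t)\qquad\text{for every }m\in[M].$$
Given the parameters, the past and $x(t)$, each $\eta_m(t)$ is centered and $\sigma^2$-sub-Gaussian. The dependence between these $M$ noise variables is unrestricted. The arms are *fixed* if $\mathcal X_t=\mathcal X$ for all $t$.

The Gram matrix and the least-squares estimates are
$$V_t=\sum_{i\le t}x(i)x(i)^\top,\qquad \hat\theta_m(t)=V_{t-1}^{-1}\sum_{i<t}x(i)y_m(i).$$

#### 2.2.1 Regret Metric

The *target* of round $t$ is the objective $m(t)\in[M]$ with $m(t)\equiv t \pmod M$. Define
$$J_t(\theta)=\max_{x\in\mathcal X_t}\langle x,\theta\rangle,\qquad r_t=J_t(\theta_{m(t)})-\langle x(t),\theta_{m(t)}\rangle,\qquad R(T)=\sum_{t\le T}r_t.$$
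Adding more than $r_t$ to every mean reward of $x(t)$ makes it strictly best for objective $m(t)$. Hence $r_t$ bounds the Pareto suboptimality gap, and our upper bounds also hold for Pareto regret.

#### 2.2.2 Objective Fairness

For $\epsilon>0$, let
$$p_{\epsilon,T}(m)=\frac1T\,\#\{t\le T:\ J_t(\theta_m)-\langle x(t),\theta_m\rangle<\epsilon\}.$$
The objective fairness index of Anonymous (n.d.) is $\min_m\mathbb E\,p_{\epsilon,T}(m)$. The aim is to give each objective a share of about $1/M$, even for small $\epsilon$.

## 3 PROPOSED ALGORITHM

### 3.1 Round-Robin Greedy and a Switching Rule

Our algorithms begin with an initial phase of $T_0$ rounds, which ends once $V_{T_0}\succeq\lambda I$. Any sampling rule may be used in this phase. For example, cycling through an orthonormal basis of arms gives $T_0=d\lceil\lambda\rceil$. Afterwards, `MORR-Greedy` plays
$$x(t)\in\arg\max_{x\in\mathcal X_t}\langle x,\hat\theta_{m(t)}(t)\rangle.$$
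Our analysis uses only the following property.

**Definition 1 (Admissible policy).** *A policy is admissible if, for every $t>T_0$ and $x\in\mathcal X_t$,*
$$\langle x-x(t),\hat\theta_{m(t)}(t)\rangle\le\beta\|x-x(t)\|_{V_{t-1}^{-1}}.$$

Greedy is admissible. By the triangle inequality, so are the optimistic and pessimistic rules, which maximize $\langle x,\hat\theta_{m(t)}(t)\rangle\pm\beta\|x\|_{V_{t-1}^{-1}}$.

Algorithm 1 detects the objectives that greedy may be neglecting. For each objective, it adds up the squares of observable upper bounds $g_t$ on its regret. It becomes optimistic for that objective once the sum exceeds $\beta^2$.

**Algorithm 1: Multi-Objective Round Robin with Switching (`MORR-Switch`)**

1. Run the initial phase. Set $G_m=0$ for all $m$.
2. For $t=T_0+1,\dots,T$, let $m=m(t)$ and $\mathrm{UCB}_t(x)=\langle x,\hat\theta_m(t)\rangle+\beta\|x\|_{V_{t-1}^{-1}}$.
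   - If $G_m\le\beta^2$, play the greedy arm $x(t)$ and add $g_t^2$ to $G_m$, where
   $$g_t=\max_{x\in\mathcal X_t}\mathrm{UCB}_t(x)-\langle x(t),\hat\theta_m(t)\rangle+\beta\|x(t)\|_{V_{t-1}^{-1}}.$$
   - Otherwise, play a maximizer of $\mathrm{UCB}_t$.

### 3.2 Free Exploration without Regular Arms

Earlier analyses show that $\lambda_{\min}(V_t)$ grows linearly. This is false on general arm sets, since no objective may want an arm with a component in a given direction. We show instead that a direction is explored whenever many objectives need it.

Let $w$ be a short vector in a poorly explored direction, and consider the two increments
$$J_t(\theta_m+w)-J_t(\theta_m)\qquad\text{and}\qquad J_t(\theta_m)-J_t(\theta_m-w).$$
The first is large if *some* nearly optimal arm has a large component along $w$. If the second is large, then *every* nearly optimal arm has such a component, so objective $m$ explores $w$ whatever its estimation error.

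The two increments are the same function, evaluated at $\theta_m$ and at $\theta_m-w$. Smoothing makes these two points almost equally likely. So there are almost as many objectives forced to explore $w$ as there are objectives that need it. Making this comparison uniform over $w\in\mathbb R^d$ costs an additive $\widetilde{\mathcal O}(d)$, which accounts for the exceptional objectives.

## 4 ANALYSIS

**Assumption 1 (Boundedness).** *The sets $\mathcal X_t$ are nonempty compact subsets of the unit ball, chosen before the parameters are drawn.*

**Definition 2 ($\rho$-diversity).** *Independent random vectors $\theta_1,\dots,\theta_M$ are $\rho$-diverse if, for all $m$, all $\alpha\in(0,1]$, all $\|w\|\le\alpha\rho$ and all Borel sets $A$,*
$$\mathbb P(\theta_m\in A)\le(1+\alpha)\,\mathbb P(\theta_m-w\in A)+1/M.$$

**Assumption 2 (Objective diversity).** *The parameters are $\rho$-diverse for some $\rho>0$.*

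**Remark 1.** Independent parameters $\theta_m\sim\mathcal N(\bar\theta_m,\omega^2I)$ are $\rho$-diverse with $\rho=\omega/(2+2\sqrt{2\ln M})$ (Appendix A.1). The means are arbitrary. They may all be equal, and the arm sets may depend on them.

Throughout this section, probabilities include the draw of the parameters, and
$$\lambda\ge\max\{d,\ C_0\,\sigma^2d^2L^6/\rho^2\}\tag{1}$$
for a sufficiently large absolute constant $C_0$. This threshold is polylogarithmic in $M$ and $T$.

### 4.1 The Regret Bound of MORR-Greedy

Consider an interval $\mathcal I$ of at most $M$ rounds after $T_0$, and let $V$ be the Gram matrix just before its first round. Write $|x|=2\beta\|x\|_{V^{-1}}$. For $t\in\mathcal I$, define
$$s_t=\max_{x\in\mathcal X_t}\big(\langle x,\theta_{m(t)}\rangle+|x|\big)-J_t(\theta_{m(t)}),\qquad q_t=|x(t)|,\qquad a_t=\max\{s_t,q_t\}.\tag{2}$$
Thus $s_t$ measures the uncertainty about the target's optimal value, and $q_t$ measures the uncertainty about the arm played. Both lie in $[0,b]$, where $b=2\beta/\sqrt\lambda$. The next lemma takes the place of minimum-eigenvalue growth.

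**Lemma 1 (Coverage).** *Suppose Assumptions 1 and 2 and condition (1) hold, and the policy is admissible. With probability at least $1-\delta$, for every such interval $\mathcal I$ and every $\tau\ge2^{-L}b$,*
$$\#\{t\in\mathcal I:a_t>\tau\}\le CL^2\Big(d+\frac1{\tau^2}\sum_{t\in\mathcal I}q_t^2\Big).$$

The proof is in Appendix A.3. To state the regret bound, put
$$\Psi=\min\Big\{\sigma d\sqrt T,\quad \sigma d^{3/2}\sqrt{\frac TM}+\frac{\sigma^2d^2}{\rho}\sqrt{\frac T\lambda}+\sigma d^2\Big\}.$$

**Theorem 1 (Free exploration on every arm set).** *Suppose Assumptions 1 and 2 and condition (1) hold. Run `MORR-Greedy` or any other admissible policy. With probability at least $1-\delta$, there is a set $\mathcal E$ of exceptional rounds such that $\mathcal T=\{T_0+1,\dots,T\}\setminus\mathcal E$ satisfies*
$$\sum_{t\in\mathcal T}r_t\le CL^4\Psi,\qquad \#\{t\in\mathcal T:r_t\ge\epsilon\}\le\frac{CL^4\sigma^2d^2}{\epsilon^2}\quad\text{for all }\epsilon>0.$$
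*The set $\mathcal E$ can be chosen as follows.*

*(a) For fixed arms, it consists of the rounds whose target lies in one set $B\subseteq[M]$, with $\#B\le CdL^3$.*

*(b) For an arbitrary sequence of arm sets, $\#\mathcal E\le CdL^3(T/M+d)$.*

The proof is in Appendices A.4 and A.5.

**Discussion of Theorem 1.** The number of exceptional objectives depends on $M$ only through logarithms. The arm set affects only the length of the initial phase. At the smallest permitted threshold, the regret on the other objectives is $\widetilde{\mathcal O}(\sigma d\sqrt T)$. By comparison, the earlier bound $\sigma\sqrt{dT}/\lambda_0$ is never below $\sigma d^{3/2}\sqrt T$. With more objectives and a larger threshold, our bound falls below the optimal single-objective rate.

### 4.2 Regret and Objective Fairness of MORR-Switch

**Theorem 2 (All objectives).** *Suppose the arms are fixed, and Assumptions 1 and 2 and condition (1) hold. With probability at least $1-\delta$, `MORR-Switch` has the following properties.*

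*(a) It is optimistic for at most $CdL^4$ objectives over the whole run.*

*(b) $\sum_{t=T_0+1}^Tr_t\le CL^4\Psi$.*

*(c) For every $m\in[M]$ and $\epsilon>0$,*
$$p_{\epsilon,T}(m)\ge\frac{T-T_0-M}{MT}-\frac{CL^2\sigma^2d^2}{\epsilon^2T}.$$

The next statement includes the cost of the initial phase.

**Corollary 1 (Total regret).** *In the setting of Theorem 2, suppose that $\mathcal X$ contains an orthonormal basis and the initial phase cycles through it. Take $\lambda=d+\sigma^2d(C_0dL^6+M)/\rho^2$. With probability at least $1-\delta-\mathbb P(\max_m\|\theta_m\|>2)$,*
$$R(T)\le\widetilde{\mathcal O}\Big(\sigma d\sqrt{T\min\{1,d/M\}}+(1+\sigma)d^2+\frac{\sigma^2d^2(d+M)}{\rho^2}\Big).$$

Both proofs are in Appendix A.6.

**Discussion of Theorem 2.** After the initial phase, all but $\widetilde{\mathcal O}(d)$ objectives are served greedily in every one of their rounds. Each objective still receives nearly its full share $1/M$, for accuracies as fine as $\epsilon=\widetilde\Theta(\sigma d\sqrt{M/T})$.

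## 5 LOWER BOUNDS

The first two lower bounds use one family of instances. For $\ell\in[M]$, the instance $\mathcal P(\ell)$ has the fixed arm set
$$\mathcal X=\{x:\|x\|\le1,\ x_d=0\}\cup\{e_d\}.$$
The parameters are independent, with $\theta_m\sim\mathcal N(e_1,\omega^2I)$ for $m\le\ell$ and $\theta_m\sim\mathcal N(e_d,\omega^2I)$ for $m>\ell$. Here $\omega>0$ is any number with
$$\omega\big(\sqrt d+\sqrt{2\ln(10M)}\big)\le1/4.$$
All noise variables are independent $\mathcal N(0,\sigma^2)$. These instances satisfy the assumptions of Corollary 1.

**Theorem 3 (The rate is optimal).** *Let $d\ge8$, $T\ge M\sigma^2/\omega^4$ and $\ell=\min\{M,\lfloor d/4\rfloor\}$. On $\mathcal P(\ell)$, every policy satisfies, with probability at least $0.8$,*
$$R(T)\ge c\,\sigma d\sqrt{T\min\{1,d/M\}}.$$

**Theorem 4 (The exceptions are necessary).** *Let $d\ge3$, $\delta\le0.1$, $\lambda\ge\max\{1,25\beta^2\}$ and $\ell=\min\{M,d-2\}$. Run `MORR-Greedy` on $\mathcal P(\ell)$, with an initial phase that cycles through $e_1,\dots,e_d$. With probability at least $0.7$, every round $T_0<t\le T$ with $m(t)\le\ell$ has*
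$$r_t\ge\frac{1}{400\,d^2\,(\omega^{-2}+\lceil\lambda\rceil/\sigma^2)}.$$

**Theorem 5 (No deterministic diversity condition suffices).** *Let $d\ge3$, and let $\theta_1,\dots,\theta_M$ be any distinct unit vectors. There is $c'>0$, depending only on these vectors and $\sigma$, with the following property. For every $\lambda\ge1$, there are a fixed set of at most $2M+d$ arms, a $\sigma^2$-sub-Gaussian noise model and an initial phase for which `MORR-Greedy` has $r_t\ge c'/\sqrt\lambda$ for all $t>T_0$, with probability at least $1/8$.*

The proofs are in Appendix B.

**Discussion of Theorems 3–5.** Theorem 3 matches Corollary 1 in $d$, $M$, $T$ and $\sigma$, up to logarithms, once $T$ exceeds a polynomial in the problem parameters. For polylogarithmic $\lambda$, Theorem 4 gives regret $T^{1-o(1)}$ on each of $\min\{M,d-2\}$ objectives, so the set $B$ in Theorem 1 must contain all of them. Theorem 5 applies however well the objectives span. It shows why the arms must not be tailored to the realized parameters.

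## 6 CONCLUSION

Objective diversity gives free exploration without any regularity of the arms. Greedy play learns all but $\widetilde\Theta(d)$ objectives in the worst case, and optimism on that many objectives repairs the exceptions. Beyond $d$ objectives, the optimal worst-case regret decreases by the factor $\sqrt{M/d}$. Our threshold requires the horizon and a lower bound on $\rho$. We have not optimized the constants, the logarithmic factors or the length of the initial phase.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.

Anonymous. Mostly exploration-free algorithms for multi-objective linear bandits. Manuscript, n.d.

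K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2), 2010.

S. Schmit and C. Riquelme. Human interaction with recommendation systems. *AISTATS*, 2018.

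A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

Z. Xu, Z. Xu, R. Jiang, P. Stone, and A. Tewari. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636, 2024.

# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

### A.1 Gaussian Objectives Are Diverse

Let $\theta=\bar\theta+\omega\zeta$ with $\zeta\sim\mathcal N(0,I)$. Let $\|w\|\le\alpha\rho$, with $\rho$ as in Remark 1, and put $u=\|w\|/\omega\le1$. At the point $\theta$, the ratio of the density of $\theta$ to that of $\theta-w$ is
$$\exp\big(\langle\zeta,w\rangle/\omega+u^2/2\big).$$
Outside an event of probability $1/M$, the exponent is at most $u(\sqrt{2\ln M}+1)\le\alpha/2$. Since $e^{\alpha/2}\le1+\alpha$, Definition 2 holds. ∎

### A.2 Two High-Probability Events

We use the constants
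$$\kappa=100L,\qquad \xi=2^{-L}b,\qquad W=\kappa b\sqrt{\kappa d},\qquad \alpha=\frac W\rho=\frac{6000\,L^2\sigma d}{\rho\sqrt\lambda}.$$
We choose $C_0$ in (1) so that $\alpha\le1/\kappa$.

**The confidence event.** Let $S_{t,m}=\sum_{i\le t}x(i)\eta_m(i)$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for fixed $m$, with probability at least $1-\delta'$ and for all $t$,
$$\|S_{t,m}\|^2_{(I+V_t)^{-1}}\le\sigma^2\big(\ln\det(I+V_t)+2\ln(1/\delta')\big).$$
For $\delta'=\delta/(2M)$ and $t\le T$, the right side is at most $3\sigma^2dL$. Also, $V_t^{-1}\preceq2(I+V_t)^{-1}$ whenever $V_t\succeq I$. Hence, with probability at least $1-\delta/2$,
$$\|\hat\theta_m(t)-\theta_m\|_{V_{t-1}}\le\beta\qquad\text{for all }m\text{ and all }T_0<t\le T.\tag{3}$$
This uses only $\lambda\ge1$.

**The diversity event.** Define
$$U_t(w)=J_t(\theta_{m(t)}+w)-J_t(\theta_{m(t)}),\qquad D_t(w)=J_t(\theta_{m(t)})-J_t(\theta_{m(t)}-w).$$
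Both functions are $1$-Lipschitz, and $U_t(-w)=-D_t(w)$. Convexity of $J_t$ gives $D_t(w)\le U_t(w)$.

**Lemma A.1 (Uniform shift comparison).** *There is a deterministic $\Lambda\le CdL$ such that, with probability at least $1-\delta/2$, the following holds. For every interval $\mathcal I\subseteq[T]$ of at most $M$ rounds, every $\|w\|\le W$ and every $y\ge0$,*
$$\#\{t\in\mathcal I:U_t(w)>y+\xi\}\le(1+2\alpha)\,\#\{t\in\mathcal I:D_t(w)>y\}+\Lambda.\tag{4}$$

*Proof.* First fix $\mathcal I$, $w$ and $y$, and let
$$Z_t=\mathbf 1\{U_t(w)>y\}-(1+2\alpha)\mathbf 1\{D_t(w)>y\}.$$
Put $\pi_t=\mathbb P(D_t(w)>y)$, so that $Z_t=-2\alpha$ with probability $\pi_t$. Apply Definition 2 to $A=\{\theta:J_t(\theta+w)-J_t(\theta)>y\}$. This gives
$$\mathbb P(Z_t=1)=\mathbb P(U_t(w)>y)-\pi_t\le\alpha\pi_t+1/M.$$
In all other cases $Z_t=0$. Since $1-e^{-2\alpha}\ge(e-1)\alpha$ for $\alpha\le1/8$,
$$\mathbb Ee^{Z_t}\le1+(e-1)(\alpha\pi_t+1/M)-(1-e^{-2\alpha})\pi_t\le1+(e-1)/M.$$
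The rounds of $\mathcal I$ have distinct targets, so the $Z_t$ are independent. Therefore
$$\mathbb P\Big(\sum_{t\in\mathcal I}Z_t>\Lambda\Big)\le e^{e-1-\Lambda}\le6e^{-\Lambda}.$$

Take a union bound over the at most $T^2$ intervals, over a $\xi/3$-net of the ball of radius $W$, and over the multiples of $\xi/3$ in $[0,W+\xi]$. The net needs at most $(1+6W/\xi)^d$ points. Since $d\le T\le2^L$, we have $\ln(W/\xi)\le CL$. So some $\Lambda\le CdL$ makes the total failure probability at most $\delta/2$.

Now take any $w$ and any $y\in[0,W]$. Choose a net point $w'$ within $\xi/3$ of $w$, and a grid point $y'\in[y+\xi/3,y+2\xi/3]$. Then $U_t(w)>y+\xi$ implies $U_t(w')>y'$, and $D_t(w')>y'$ implies $D_t(w)>y$. This proves (4). For $y>W$, its left side is zero. ∎

For the rest of Appendix A, fix an outcome on which (3) and (4) hold. We may assume $T_0<T$. From now on, probabilities and expectations refer only to an auxiliary random vector $w$. Its distribution may depend on the data, because (4) holds for all $w$ at once.

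### A.3 Proof of Lemma 1

Fix $\mathcal I$, and use the notation in (2). Let $z_t$ be an optimal arm for $\theta_{m(t)}$. By admissibility, (3) and $V\preceq V_{t-1}$,
$$r_t\le|z_t-x(t)|\le s_t+q_t\le2a_t.\tag{5}$$
Here we used $|z_t|\le s_t$, which follows by taking $x=z_t$ in (2). Bounding $J_t$ from below by its value at $z_t$ or at $x(t)$ gives
$$D_t(w)\le\langle z_t,w\rangle\le U_t(w),\qquad D_t(w)-r_t\le\langle x(t),w\rangle\le U_t(w)+r_t.\tag{6}$$

Draw $\zeta\sim\mathcal N(0,I)$ and set
$$\tilde w=2\kappa\beta V^{-1/2}\zeta,\qquad w=\tilde w\,\mathbf 1\{\|\zeta\|^2\le\kappa d\}.\tag{7}$$
Then $w$ is symmetric, $\|w\|\le W$, and $\mathbb P(w\ne\tilde w)\le1/\kappa$. For every $x$, we have $\langle x,\tilde w\rangle\sim\mathcal N(0,\kappa^2|x|^2)$.

Fix $\tau\ge\xi$. Write $n(\tau)=\#\{t\in\mathcal I:s_t>\tau\}$ and $Q_{\mathcal I}=\sum_{t\in\mathcal I}q_t^2$. We take expectations in (4) at $y=5\tau$.

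*The left side.* Suppose $s_t>\tau$, and let $x^+$ attain the maximum in (2). Then
$$\langle x^+,\theta_{m(t)}\rangle=J_t(\theta_{m(t)})+s_t-|x^+|.$$
It follows that $|x^+|\ge s_t>\tau$ and $U_t(w)\ge\langle x^+,w\rangle-|x^+|$. Thus $\langle x^+,w\rangle\ge7|x^+|$ implies $U_t(w)>6\tau\ge5\tau+\xi$. Consequently,
$$\mathbb P(U_t(w)>5\tau+\xi)\ge\frac12-\frac7{\kappa\sqrt{2\pi}}-\frac1\kappa\ge\frac12-\frac4\kappa.$$

*The right side.* For every $t$, we have $D_t(w)+D_t(-w)\le0$. By symmetry, $\mathbb P(D_t(w)>5\tau)\le1/2$. If $s_t\le2\tau$, we also have
$$\mathbb P(D_t(w)>5\tau)\le\kappa^2q_t^2/\tau^2.$$
This is trivial when $q_t>2\tau$. Otherwise $r_t\le4\tau$ by (5), so by (6) the event requires $\langle x(t),w\rangle>\tau$. Chebyshev's inequality then gives the bound.

Combining the two sides,
$$\Big(\frac12-\frac4\kappa\Big)n(\tau)\le\Big(1+\frac2\kappa\Big)\Big(\frac{n(2\tau)}2+\frac{\kappa^2Q_{\mathcal I}}{\tau^2}\Big)+\Lambda.$$
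For $\kappa\ge48$, we have $(1+2/\kappa)/(1-8/\kappa)\le1+12/\kappa$. Hence
$$n(\tau)\le\Big(1+\frac{12}\kappa\Big)\Big(n(2\tau)+\frac{2\kappa^2Q_{\mathcal I}}{\tau^2}+2\Lambda\Big).$$
Iterate this $L$ times. Since $n(2^L\tau)=0$ and $(1+12/\kappa)^L\le1.2$, we get
$$n(\tau)\le3.2\,\kappa^2Q_{\mathcal I}/\tau^2+2.4\,L\Lambda.$$
At most $Q_{\mathcal I}/\tau^2$ rounds have $q_t>\tau$. With $k=\lceil3L\Lambda\rceil\le CdL^2$, we conclude that
$$\#\{t\in\mathcal I:a_t>\tau\}\le k+4\kappa^2Q_{\mathcal I}/\tau^2.\tag{8}$$
This proves the lemma. ∎

### A.4 The Exceptional Set

Divide the rounds after $T_0$ into consecutive *cycles* of $M$ rounds, of which only the last may be shorter. Divide each cycle into *blocks*. A block that starts with Gram matrix $V$ continues through the rounds $t$ of its cycle for which $\det V_{t-1}\le2\det V$. From now on, $s_t$, $q_t$ and $a_t$ are defined by (2) using the block that contains $t$.

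Whenever a block starts inside a cycle, the determinant has doubled since the previous block began. Since $\det V_{T_0}\ge1$ and $\det V_T\le T^d$, this happens at most $dL$ times. The number of blocks is therefore at most
$$N=\lceil T/M\rceil+dL.$$

Within a block, the eigenvalues of $V^{-1/2}V_{t-1}V^{-1/2}$ are at least $1$ and have product at most $2$. Thus $V_{t-1}\preceq2V$. Using $u\le\log_2(1+u)$ on $[0,1]$,
$$\sum_{t>T_0}q_t^2\le8\beta^2\sum_{t>T_0}\|x(t)\|^2_{V_{t-1}^{-1}}\le8\beta^2\log_2\frac{\det V_T}{\det V_{T_0}}\le8\beta^2dL=:Q.\tag{9}$$
Set $H=36\kappa^2Q+8kdLb^2$. Since $\lambda\ge d$, we have $b^2\le H\le C\sigma^2d^2L^4$.

**Lemma A.2.** *There is a set $\mathcal E$ of at most $kN$ rounds such that*
$$\#\{t>T_0:\ t\notin\mathcal E,\ a_t>\epsilon\}\le H/\epsilon^2\qquad\text{for all }\epsilon>0.\tag{10}$$
*For fixed arms, (10) also holds with $\mathcal E=\{t>T_0:m(t)\in B\}$, for some $B$ with $\#B\le2kL$.*

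*Proof.* The count in (10) is zero for $\epsilon\ge b$. For $\epsilon<\xi$, the bound holds because $H/\epsilon^2\ge4^L\ge T$. It therefore suffices to bound the count by $H/(4\tau^2)$ at each level $\tau\in\{2^{-j}b:j\in[L]\}$.

Summing (8) over the blocks shows that at most $kN+4\kappa^2Q/\tau^2$ rounds have $a_t>\tau$. Removing the $kN$ rounds with the largest $a_t$ (or all rounds, if there are fewer) proves the first claim.

Now let the arms be fixed, and fix a level $\tau$. Let $F_i$ be the set of objectives whose round in cycle $i$ has $s_t>\tau$. For a given objective, $s_t$ can only decrease as $V$ grows. Hence $F_1\supseteq F_2\supseteq\cdots$. Let $B_\tau$ be the first $F_i$ with at most $2k$ elements, or the empty set if there is none. Let $B$ be the union of the sets $B_\tau$ over the $L$ levels.

By the nesting, a round with $m(t)\notin B$ and $s_t>\tau$ must lie in a cycle with $\#F_i>2k$. Suppose such a cycle has $N_i$ blocks, and let $Q_i$ be its sum of $q_t^2$. Then (8) gives
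$$\#F_i\le2(\#F_i-k)\le2k(N_i-1)+8\kappa^2Q_i/\tau^2.$$
Sum over these cycles, using $\sum_i(N_i-1)\le dL$. Then add the at most $Q/\tau^2$ rounds with $q_t>\tau$. The total is at most
$$2kdL+9\kappa^2Q/\tau^2\le H/(4\tau^2).\qquad∎$$

### A.5 Proof of Theorem 1

Take $\mathcal E$ from Lemma A.2. The bounds on $\#B$ and $\#\mathcal E$ follow from $k\le CdL^2$. The bound on the number of rounds with $r_t\ge\epsilon$ follows from (5) and (10). Moreover,
$$\sum_{t\in\mathcal T}r_t\le2\int_0^\infty\min\{T,H/u^2\}\,du=4\sqrt{HT}\le CL^2\sigma d\sqrt T.$$

It remains to prove the second bound in $\Psi$. We show that regret forces a gap between $D_t$ and $U_t$, and that (4) limits the sum of these gaps. Set
$$\epsilon=\sqrt{H/(kN)},\qquad Y=4\kappa\epsilon,\qquad\phi(u)=\min\{\max\{u,0\},Y\}.$$

*Step 1: rounds with $a_t>\epsilon$.* By (5) and (10),
$$\sum_{t\in\mathcal T:\,a_t>\epsilon}r_t\le2\Big(\frac H\epsilon+\int_\epsilon^\infty\frac H{u^2}\,du\Big)=\frac{4H}\epsilon.\tag{11}$$

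*Step 2: regret forces a gap.* Fix a block $\mathcal I$, and draw $w$ as in (7). We claim that
$$\mathbb E\big[\phi(U_t(w))-\phi(D_t(w))\big]\ge r_t/4\qquad\text{for }t\in\mathcal I\text{ with }a_t\le\epsilon.\tag{12}$$
The left side is nonnegative for every $t$, so assume $r_t>0$. By (5), we have $|z_t|\le\epsilon$, $r_t\le2\epsilon$ and $|x(t)-z_t|\ge r_t$. Hence, with probability at least $1-1/9-2/\kappa-1/\kappa\ge1/2$,
$$|\langle z_t,w\rangle|\le3\kappa\epsilon\qquad\text{and}\qquad|\langle x(t)-z_t,w\rangle|\ge2r_t.$$
On this event, (6) shows that the interval $[D_t(w),U_t(w)]$ contains $\langle z_t,w\rangle$ and one of the points $\langle z_t,w\rangle\pm r_t$. Its intersection with $[-Y,Y]$ therefore has length at least $r_t$.

Replacing $w$ by $-w$ reflects this interval about zero. So its intersection with $[0,Y]$ has expected length at least $r_t/4$. That length equals $\phi(U_t(w))-\phi(D_t(w))$, which proves (12).

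*Step 3: the gaps have a small sum.* Integrate (4) over $y\in[0,Y]$ and use $\phi(u-\xi)\ge\phi(u)-\xi$. This gives
$$\sum_{t\in\mathcal I}\big[\phi(U_t(w))-\phi(D_t(w))\big]\le2\alpha\sum_{t\in\mathcal I}\phi(D_t(w))+\Lambda Y+\xi\,\#\mathcal I.$$
By (6), $\mathbb E\,\phi(D_t(w))\le\min\{r_t+\kappa q_t,\,Y\}$. By the first part of Lemma A.2, at most $kN+H/\epsilon^2=2kN$ rounds have $a_t>\epsilon$.

Let $R'=\sum_{t>T_0:\,a_t\le\epsilon}r_t$. Take expectations, sum over the blocks, and use (12) and $\sum_tq_t\le\sqrt{QT}$. We obtain
$$\frac{R'}4\le2\alpha\big(R'+\kappa\sqrt{QT}+2kNY\big)+\Lambda YN+T\xi.$$
Now $2\alpha\le1/8$, $\alpha Y\le4\epsilon$, $\Lambda Y\le Ck\epsilon$ and $T\xi\le b\le\sqrt H$. Therefore
$$R'\le C\big(\alpha\kappa\sqrt{QT}+\sqrt{HkN}\big).$$

The right side of (11) equals $4\sqrt{HkN}$. Finally,
$$\alpha\kappa\sqrt{QT}\le CL^4\frac{\sigma^2d^2}\rho\sqrt{\frac T\lambda},\qquad\sqrt{HkN}\le CL^4\Big(\sigma d^{3/2}\sqrt{\frac TM}+\sigma d^2\Big).$$
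This completes the proof. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

`MORR-Switch` is admissible, so the preceding results apply. Let $B$ be the set from Lemma A.2.

In a greedy round, (3) and (5) give
$$r_t\le g_t\le s_t+r_t+q_t\le4a_t.$$
Since $16b^2\le64\beta^2$, each counter satisfies $G_m\le65\beta^2$ at all times. In an optimistic round, (3) gives $r_t\le2\beta\|x(t)\|_{V_{t-1}^{-1}}\le q_t$. Hence, by (9), every $A\subseteq[M]$ satisfies
$$\sum_{t>T_0:\,m(t)\in A}r_t^2\le65\beta^2\,\#A+Q.\tag{13}$$

*(a)* By (10),
$$\sum_{t\in\mathcal T}a_t^2\le T\xi^2+\int_\xi^b2u\,\frac H{u^2}\,du\le3HL.$$
Thus $\sum_{m\notin B}G_m\le48HL$. At most $\#B+48HL/\beta^2\le CdL^4$ counters can exceed $\beta^2$.

*(b)* Theorem 1 bounds the regret outside $B$. For $A=B$, the right side of (13) is at most $C\sigma^2d^2L^4$. At most $\min\{T,\ CdL^3\lceil T/M\rceil\}$ rounds have their target in $B$. By Cauchy–Schwarz, their regret is at most $CL^4\Psi$.

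*(c)* Objective $m$ is the target in at least $(T-T_0)/M-1$ rounds after $T_0$. By (13) with $A=\{m\}$, at most $CL^2\sigma^2d^2/\epsilon^2$ of these have $r_t\ge\epsilon$. ∎

*Proof of Corollary 1.* The chosen $\lambda$ satisfies (1) and $\lambda\ge\sigma^2dM/\rho^2$. Hence
$$\Psi\le2\sigma d\sqrt{T\min\{1,d/M\}}+\sigma d^2.$$
If $\max_m\|\theta_m\|\le2$, the initial phase costs at most $4d\lceil\lambda\rceil$. Adding Theorem 2(b) gives the claim. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Geometry of the Instance $\mathcal P(\ell)$

Let $\mathcal G$ be the event that every $\theta_m$ is within $1/4$ of its mean. For $\zeta\sim\mathcal N(0,I)$, Gaussian concentration gives $\mathbb P(\|\zeta\|>\sqrt d+u)\le e^{-u^2/2}$. Hence $\mathbb P(\mathcal G)\ge0.9$. Let $F^*=\operatorname{span}(\theta_1,\dots,\theta_\ell,e_d)$.

**Lemma B.1.** *On $\mathcal G$, the following hold.*

*(i) In every round, $r_t\ge\operatorname{dist}(x(t),F^*)^2/4$.*

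*(ii) If $m(t)\le\ell$ and a subspace $F$ contains $x(t)$ and $e_d$, then $r_t\ge\operatorname{dist}(\theta_{m(t)},F)^2/4$.*

*Proof.* Write $x=x(t)$ and $\theta=\theta_{m(t)}$. Let $\theta'$ be the projection of $\theta$ onto $e_d^\perp$. If $m(t)>\ell$, every arm other than $e_d$ has regret at least $1/2$, which gives (i).

Suppose $m(t)\le\ell$. The optimal value is then $\|\theta'\|\in[3/4,5/4]$. If $x=e_d$, then (i) is trivial, and $r_t\ge1/2\ge\|\theta'\|^2/4$ gives (ii).

Otherwise, let $u=\theta'/\|\theta'\|\in F^*$. Part (i) follows from
$$r_t=\|\theta'\|(1-\langle x,u\rangle)\ge\tfrac38\|x-u\|^2.$$
With $P_F$ the orthogonal projection onto $F$, part (ii) follows from
$$r_t\ge\|\theta'\|-\|P_F\theta'\|\ge\frac{\operatorname{dist}(\theta',F)^2}{2\|\theta'\|}\ge\tfrac25\operatorname{dist}(\theta,F)^2.\qquad∎$$

### B.2 Proof of Theorem 3

Let $n$ be the number of rounds with $m(t)\le\ell$. Then $n\ge\ell T/M\ge\sigma^2/\omega^4$. Put
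$$\nu=\sigma\sqrt n,\qquad v=(\omega^{-2}+\nu/\sigma^2)^{-1}\ge\frac\sigma{2\sqrt n}.$$
Let $E_t$ be the event that $V_{t-1}$ has at least $d/2$ eigenvalues that are at most $\nu$.

Given the earlier observations and $x(t)$, the vector $\theta_{m(t)}$ is Gaussian with covariance $(\omega^{-2}I+V_{t-1}/\sigma^2)^{-1}$. On $E_t$, intersect the span of the eigenvectors with eigenvalue at most $\nu$ with $\{x(t),e_d\}^\perp$. This subspace has dimension $j\ge d/2-2\ge d/4\ge2$. The projection $X$ of $\theta_{m(t)}$ onto it has conditional covariance at least $vI$.

Whatever its mean, such a Gaussian satisfies $\mathbb Ee^{-\mu\|X\|^2}\le(1+2\mu v)^{-j/2}$ for $\mu>0$. Taking $2\mu v=99$ gives, conditionally,
$$\mathbb P(\|X\|^2\le vj/100)\le(e/100)^{j/2}\le1/30.$$

Call round $t$ *accurate* if $m(t)\le\ell$, the event $E_t$ holds, and
$$\operatorname{dist}\big(\theta_{m(t)},\operatorname{span}(x(t),e_d)\big)^2\le vd/400.$$
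The expected number of accurate rounds is at most $n/30$. So with probability at least $0.9-1/15>0.8$, the event $\mathcal G$ holds and at most $n/2$ rounds are accurate. On this event there are two cases.

*Case 1: $V_T$ has at least $d/2$ eigenvalues that are at most $\nu$.* Then every $E_t$ holds. Lemma B.1(ii) gives
$$R(T)\ge\frac n2\cdot\frac{vd}{1600}\ge\frac{\sigma d\sqrt n}{6400}.$$

*Case 2: more than $d/2$ eigenvalues of $V_T$ exceed $\nu$.* The span of their eigenvectors meets $(F^*)^\perp$ in dimension at least $d/2-\ell-1\ge d/8$. Lemma B.1(i) gives
$$R(T)\ge\tfrac14\operatorname{tr}\big(P_{(F^*)^\perp}V_T\big)\ge\frac{\nu d}{32}=\frac{\sigma d\sqrt n}{32}.$$

Since $n\ge T\min\{1,d/(8M)\}$, the theorem follows. ∎

### B.3 Proof of Theorem 4

Let $n=\lceil\lambda\rceil$, so that $V_{T_0}=nI$. Define
$$F=\operatorname{span}\big(e_d,\hat\theta_1(T_0+1),\dots,\hat\theta_\ell(T_0+1)\big).$$
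This subspace is determined by the initial data and has dimension at most $d-1$.

Work on $\mathcal G$ and (3). Every estimate $\hat\theta_m(t)$ is then within $1/4+1/5<1/2$ of the mean of $\theta_m$. Greedy therefore plays $e_d$ when $m(t)>\ell$. When $m(t)\le\ell$, it plays the normalized projection of $\hat\theta_{m(t)}(t)$ onto $e_d^\perp$.

We show by induction that $x(t)\in F$ for all $t>T_0$. Suppose this holds before round $t$. Then $V_{t-1}$ maps $F$ onto itself, and for $m\le\ell$,
$$V_{t-1}\hat\theta_m(t)=n\hat\theta_m(T_0+1)+\sum_{T_0<i<t}x(i)y_m(i)\in F.$$
Hence $\hat\theta_m(t)\in F$, and so $x(t)\in F$.

Choose a unit vector $f\perp F$ as a function of the initial data. Given those data, $\langle f,\theta_m\rangle$ is Gaussian with variance $v=(\omega^{-2}+n/\sigma^2)^{-1}$. Thus
$$\mathbb P\big(|\langle f,\theta_m\rangle|\le\sqrt v/(10d)\big)\le\frac{1}{10d}.$$
With probability at least $0.7$, the events $\mathcal G$ and (3) hold and $\operatorname{dist}(\theta_m,F)\ge\sqrt v/(10d)$ for all $m\le\ell$. Lemma B.1(ii) then gives $r_t\ge v/(400d^2)$ in the stated rounds. ∎

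### B.4 Proof of Theorem 5

Since $d\ge3$, there is a unit vector $f$ outside every subspace $\operatorname{span}(\theta_m,\theta_j)$. Let $\theta'_m\ne0$ be the projection of $\theta_m$ onto $f^\perp$, and let $u_m=\theta'_m/\|\theta'_m\|$.

The vectors $u_m$ are distinct. Indeed, if $u_m=u_j$, then $\theta_m/\|\theta'_m\|-\theta_j/\|\theta'_j\|$ is a multiple of $f$, and so it is zero. Since both parameters are unit vectors, this forces $\theta_m=\theta_j$.

Extend $f$ to an orthonormal basis $f_1,\dots,f_d=f$. Choose $h\in(0,1]$ with $h(1+2\sigma)<\min_m\|\theta'_m\|/2$. Put
$$n=\lceil\lambda/h^2\rceil,\qquad\tau=\frac{\sigma}{h\sqrt n}\in\Big[\frac\sigma{\sqrt{2\lambda}},\ \sigma\Big].$$
For a small $\iota>0$, the arms are
$$hf_i\quad(i\in[d]),\qquad x_m=\frac{u_m}2,\qquad x_m^+=x_m+\iota\Big(f-\frac{\langle f,\theta_m\rangle-\tau}{\|\theta'_m\|}\,u_m\Big)\quad(m\in[M]).$$
Each pull of $hf$ adds the same fresh $\mathcal N(0,\sigma^2)$ noise to all objectives. The other arms are noiseless.

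The initial phase cycles $n$ times through the arms $hf_i$. Afterwards, $\hat\theta_m=\theta_m+Zf$ for all $m$, where $Z\sim\mathcal N(0,\tau^2)$. The event $-2\tau<Z<-\tau$ has probability greater than $1/8$, and we work on it.

Under $\hat\theta_m$, the arm $x_m$ beats every $hf_i$ and every $x_j$ with $j\ne m$. The margin is bounded below independently of $\lambda$ and $Z$. Choose $\iota$, depending only on the parameters and $\sigma$, so small that all arms lie in the unit ball and $x_m$ also beats every $x_j^+$ with $j\ne m$. For the remaining arm,
$$\langle x_m^+-x_m,\hat\theta_m\rangle=\iota(\tau+Z)<0,\qquad\langle x_m^+-x_m,\theta_m\rangle=\iota\tau.$$
So greedy plays $x_m$ for objective $m$, with regret at least $\iota\tau\ge\iota\sigma/\sqrt{2\lambda}$.

The arm $x_m$ is noiseless and orthogonal to $f$. Its rewards therefore agree exactly with the current predictions of all objectives, and no least-squares estimate changes. The same choices repeat in every later round. ∎
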